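\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\Res}{Res}

\title{Algebraic and Transcendental Heights in\\ Log-Concave Maximum Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

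\begin{document}
\maketitle

\begin{abstract}
The logarithm of the log-concave maximum likelihood estimate is determined by its heights at the sample points. Grosdos, Heaton, Kubjas, Kuznetsova, Scholten and Sorea showed that at least one height is transcendental for an open ball of weights. We treat all algebraic weights. First, for every algebraic point configuration in any dimension, all but finitely many of the resulting estimates have a transcendental height, and even a transcendental difference of heights. Second, in dimensions one and two, the heights are all algebraic only for the uniform density on a polytope of volume one. This fails in every higher dimension: we give an unweighted sample of twelve rational points in $\R^3$ whose heights are $0$ and $-1$. Third, for rational points and algebraic weights outside a closed set of measure zero, we bound the number of transcendental heights from below. When the optimal subdivision is a triangulation, at least half of the heights at its vertices are transcendental.
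\end{abstract}

\tableofcontents

\section{Introduction}

Shape constraints make it possible to estimate a density without choosing a parametric model or a bandwidth. Log-concavity is among the most widely used of these constraints. Its maximum likelihood theory was developed on the line in~\cite{Wal,DR} and in higher dimensions in~\cite{CSS}, and its relation to polyhedral combinatorics was worked out in~\cite{RSU}. A survey is given in~\cite{Sam}.

Let $X=(x_1,\dots,x_n)$ be distinct points of $\R^d$ whose convex hull $P$ has dimension $d$. Let $w$ be a weight vector in the open simplex
\[
\W=\{w\in\R^n_{>0}: w_1+\dots+w_n=1\}.
\]
Points of weight zero can simply be deleted. The \emph{maximum likelihood estimate (MLE)} of $(X,w)$ is the log-concave density $f$ that maximizes $\sum_i w_i\log f(x_i)$. Its logarithm is piecewise affine on $P$ and is determined by the \emph{heights} $y_i^*=\log f(x_i)$. We call $X$ or $w$ \emph{algebraic} if all its coordinates are algebraic numbers. The weights of a finite sample are rational, and hence algebraic.

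Whether an estimate can be stored and manipulated exactly depends on its arithmetic nature. Am\'endola, Drton and Sturmfels~\cite{ADS} used the Lindemann--Weierstrass theorem to show that estimates for Gaussian mixtures can be transcendental, and Alexandr~\cite{Ale} found transcendental boundary points of logarithmic Voronoi cells. For log-concave densities, the strongest result we know of is due to Grosdos, Heaton, Kubjas, Kuznetsova, Scholten and Sorea~\cite[Theorem~3.7]{GHK}. It makes two assertions about $X\subset\Q^d$.
\begin{itemize}
\item[(A)] If $\vol(P)\ne1$, there is an open ball of weights for which at least one height is transcendental.
\item[(B)] If $\vol(P)=1$, the heights are all algebraic exactly when $w$ lies in the cone over the secondary polytope $\Sigma(X)$, that is, exactly when the MLE is uniform.
\end{itemize}
Their proof treats the weights as algebraic numbers. It inverts the critical equations of a maximal triangulation and then applies Lindemann's theorem. The first arXiv version of~\cite{GHK} stated (A) for all weights, and the restriction to a ball came later. That argument does not cover coarser subdivisions, tied heights, or points at which the matrix being inverted is singular.

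\begin{example}\label{ex:intro}
The following question shows what is at stake. Give equal weights to the twelve points
\[
(\pm\tfrac16,0,-1),\quad(0,\pm2,-1),\quad(\pm\tfrac14,\pm1,0),\quad(\pm\tfrac1{12},\pm3,0)
\]
in $\R^3$. Their convex hull has volume $13/9$, and their MLE is not uniform. Must one of the heights be transcendental? The answer is no. In Example~\ref{ex:twelve} we show that the MLE is exactly $e^z$ on $P$, where $z$ is the last coordinate. How often can this happen, and could it happen in the plane?
\end{example}

We answer these questions and strengthen (A) in three ways.

First, we replace the open ball by all algebraic weights, up to finitely many estimates. Theorem~\ref{thm:finite} states that, for algebraic $X$ in any dimension, only finitely many densities arise as the MLE for algebraic weights and have all differences $y_i^*-y_j^*$ algebraic. Consequently a height is transcendental whenever $w$ is algebraic and the sample mean avoids a finite set depending only on $X$. No assumption is made on the volume or on the optimal subdivision.

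Second, we determine the dimensions in which non-uniform estimates can have algebraic heights. By Theorem~\ref{thm:low}, for algebraic weights and $d\le2$ there are none, so (A) holds for all these weights and (B) is true. By Theorem~\ref{thm:high}, for every $d\geq3$ both the unrestricted form of (A) and the assertion (B) are false, already for rational data. Theorem~\ref{thm:low} also shows that, in any dimension and for arbitrary real weights, an MLE with a unique mode has a transcendental height. This extends (A) from a ball to an open dense set of full measure.

Third, we go beyond a single transcendental height. Theorem~\ref{thm:half} gives at least $r/2$ of them for rational $X$ and algebraic weights outside a closed null set, where $r$ is the dimension of the space of continuous piecewise affine functions on the optimal subdivision. For a maximal triangulation, which is the setting of (A), this means at least $n/2$ heights. All of these results are unconditional. We also show that Schanuel's conjecture would make every height transcendental for the same weights.

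\section{Geometry of the critical equations}\label{sec:geometry}

We begin with the critical equations of an arbitrary regular subdivision, written in a form that remains valid when heights coincide. Volumes are Lebesgue volumes, and $\one=(1,\dots,1)$.

For $y\in\R^n$, the \emph{tent function} $h_{X,y}$ is the least concave function on $P$ with $h_{X,y}(x_i)\ge y_i$ for all $i$. Its maximal regions of linearity are the cells of a \emph{regular subdivision} of $X$; see~\cite{DRS}. We use the following result from~\cite{CSS} and~\cite[Theorem~2.2, Proposition~2.3]{RSU}. The MLE exists, is unique, and vanishes outside $P$. On $P$ its logarithm is $h=h_{X,y^*}$, and the height vector $y^*$ maximizes
\begin{equation}\label{eq:objective}
w\cdot y-\int_P\exp(h_{X,y})\qquad\text{over }y\in\R^n .
\end{equation}
The subdivision induced by $h$ is the \emph{optimal subdivision}.

\begin{definition}
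For a regular subdivision $\Delta$, let $L=L_\Delta\subset\R^n$ be the space of vectors $(g(x_1),\dots,g(x_n))$, where $g$ is continuous on $P$ and affine on each cell. Write $g_y$ for the unique such function with value vector $y\in L$. Put
\[
Z(y)=\int_P\exp(g_y),\qquad H=\{y\in L:Z(y)=1\}.
\]
\end{definition}

The space $L$ is cut out by the affine dependencies among points of $X$ that lie in a common cell. It therefore has an algebraic basis if $X$ is algebraic, and a rational basis if $X$ is rational. It contains the value vectors of all affine functions, so the coordinates $y_1,\dots,y_n$ are pairwise distinct linear forms on $L$.

The function $Z$ is entire on $L_\C=L\otimes\C$ and satisfies $Z(y+c\one)=e^cZ(y)$. Its directional derivatives are $\partial_vZ(y)=\int_Pg_ve^{g_y}$. Its Hessian $v\mapsto\int_Pg_v^2e^{g_y}$ is positive definite at every real point.

\begin{lemma}\label{lem:critical}
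If $\Delta$ is the optimal subdivision, then
\begin{equation}\label{eq:critical}
\partial_vZ(y^*)=w\cdot v\qquad\text{for all }v\in L .
\end{equation}
\end{lemma}

\begin{proof}
The function $h=g_{y^*}$ bends strictly across every wall between two cells. So $g_{y^*+tv}$ is concave for small $|t|$, and it then equals $h_{X,y^*+tv}$. Differentiate~\eqref{eq:objective} at $t=0$.
\end{proof}

Call a subset of $\W$ \emph{thin} if it is the zero set of a nonzero real analytic function on $\W$. Thin sets are closed in $\W$, are nowhere dense, and have measure zero. A finite union of thin sets is thin.

\begin{lemma}\label{lem:thin}
Fix a regular subdivision $\Delta$. For each $w\in\W$, the equations~\eqref{eq:critical} have a unique solution $y_\Delta(w)\in L$. If $\Phi$ is real analytic on $L$ and not identically zero on $H$, then $\{w:\Phi(y_\Delta(w))=0\}$ is thin.
\end{lemma}

\begin{proof}
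The function $w\cdot y-Z(y)$ is strictly concave on $L$. It tends to $-\infty$ along the ray through any $y\neq0$: if some $y_i>0$ then $Z$ grows exponentially along the ray, and otherwise $w\cdot y<0$. So it has exactly one critical point.

The differential $dZ$ is an analytic diffeomorphism from $L$ onto an open subset of $L^*$, and $H$ is the preimage of the hyperplane $\{\ell\in L^*:\ell(\one)=1\}$. Restriction to $L$ is an open map from $\W$ to this hyperplane. Hence $y_\Delta:\W\to H$ is analytic and open. Finally, $H$ is a connected analytic manifold, since $y\mapsto y-\log Z(y)\one$ parametrizes it by a complement of $\R\one$ in $L$. Thus $\Phi$ does not vanish on any nonempty open subset of $H$.
\end{proof}

Apply this to $\Phi=y_i-y_j$, for all $i\ne j$ and each of the finitely many regular subdivisions. We obtain the following.

\begin{cor}\label{cor:distinct}
For $w$ outside a thin set, the heights are pairwise distinct. In particular the MLE has a unique mode.
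\end{cor}

Next we compute $Z$. Fix a triangulation $\mathcal T$ of $P$ that refines $\Delta$ and has the same vertices. Identify each maximal simplex $\sigma\in\mathcal T$ with its set of $d+1$ indices, and put $\nu_\sigma=d!\vol(\sigma)$. When the $y_i$ are distinct, \cite[Theorem~2.5]{RSU} gives
\begin{equation}\label{eq:Di}
Z(y)=\sum_iD_i(y)e^{y_i},\qquad D_i(y)=\sum_{\sigma\ni i}\frac{\nu_\sigma}{\prod_{j\in\sigma\setminus i}(y_i-y_j)} .
\end{equation}
This is a sum of divided differences of the exponential function, so it has Hermite's contour integral form
\begin{equation}\label{eq:contour}
Z(y)=\frac1{2\pi\mathrm i}\oint e^zG(z;y)\,dz,\qquad G(z;y)=\sum_{\sigma\in\mathcal T}\frac{\nu_\sigma}{\prod_{i\in\sigma}(z-y_i)},
\end{equation}
where the contour surrounds all the $y_i$. By analytic continuation, \eqref{eq:contour} holds for every $y\in L_\C$. For $v\in L_\C$ we have
\begin{equation}\label{eq:dG}
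\partial_vG(z;y)=\sum_{\sigma\in\mathcal T}\frac{\nu_\sigma}{\prod_{i\in\sigma}(z-y_i)}\sum_{i\in\sigma}\frac{v_i}{z-y_i}.
\end{equation}
For each value $s$ among the coordinates of $y$, define
\[
c_s(y;v)=\Res_{z=s}\ e^{z-s}\,\partial_vG(z;y).
\]
The residue theorem gives
\begin{equation}\label{eq:expansion}
\partial_vZ(y)=\sum_sc_s(y;v)\,e^s ,
\end{equation}
where $s$ runs over the distinct coordinates of $y$.

We record three properties of these coefficients. By~\eqref{eq:dG}, $c_s(y;v)$ is linear in $v$ and is a polynomial of degree at most $d+1$ in the numbers $1/(s-y_i)$ with $y_i\ne s$. This polynomial depends only on $v$ and on the set $\{i:y_i=s\}$, and its coefficients are algebraic when $X$ and $v$ are. Finally, since $\partial_\one G=-\partial G/\partial z$, integration by parts gives
\begin{equation}\label{eq:c1}
c_s(y;\one)=\Res_{z=s}\ e^{z-s}G(z;y).
\end{equation}

\section{Transcendentality and its exceptions}

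In this section we apply the following classical theorem directly to the expansion~\eqref{eq:expansion}, without inverting any matrix. A reference is~\cite[Theorem~1.4]{Bak}.

\begin{theorem}[Lindemann--Weierstrass]\label{thm:LW}
The exponentials of distinct algebraic numbers are linearly independent over $\overline\Q$. Equivalently, the exponentials of $\Q$-linearly independent algebraic numbers are algebraically independent.
\end{theorem}

In particular, a nonzero logarithm of an algebraic number is transcendental.

\subsection{Finiteness in every dimension}

\begin{definition}
Let $X$ be algebraic. A density is \emph{exceptional} for $X$ if it is the MLE of $(X,w)$ for some algebraic $w\in\W$ and all its height differences $y_i^*-y_j^*$ are algebraic.
\end{definition}

An MLE for algebraic weights that is not exceptional has a transcendental height.

\begin{theorem}\label{thm:finite}
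An algebraic configuration $X$ of $n$ points in $\R^d$ has only finitely many exceptional densities. At most $(2(d+1)n^2)^n$ of them induce any given subdivision.
\end{theorem}

Theorem~\ref{thm:LW} will place the exceptional densities on finitely many algebraic varieties. The main point is that these varieties contain no curve through a real point. Along such a curve, the derivatives of $Z$ would be bounded rational functions after a suitable translation. They would then be constant, contradicting strict convexity.

\begin{proof}
Fix a regular subdivision $\Delta$ and a partition of $\{1,\dots,n\}$ into blocks $B_1,\dots,B_m$. Let $E$ be the space of all $y\in L_\C$ that are constant on each block and have $y_1=0$. Write $s_j(y)$ for the value of $y$ on $B_j$, and let $E^\circ\subset E$ be the Zariski open set where $s_1,\dots,s_m$ are distinct. The functions
\[
c_j(y;v)=c_{s_j(y)}(y;v),\qquad a_j(y)=c_j(y;\one)
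\]
are regular on $E^\circ$. Define
\[
V=\{y\in E^\circ: a_j(y)c_k(y;v)=a_k(y)c_j(y;v)\text{ for all }j,k\text{ and all }v\in L_\C\}.
\]

\emph{Step 1: exceptional densities give real points of $V$.}
Consider an exceptional density with subdivision $\Delta$ whose classes of equal heights are $B_1,\dots,B_m$. The vector $y=y^*-y_1^*\one$ is a real algebraic point of $E^\circ$, and it determines the density. Lemma~\ref{lem:critical} gives $\partial_vZ(y)=(w\cdot v)Z(y)$, that is,
\[
\sum_j\bigl(c_j(y;v)-(w\cdot v)a_j(y)\bigr)e^{s_j(y)}=0 .
\]
Let $v$ run through an algebraic basis of $L$. By Theorem~\ref{thm:LW}, $c_j(y;v)=(w\cdot v)a_j(y)$ for all $j$ and $v$. Hence $y\in V$.

\emph{Step 2: real points of $V$ are isolated in $V$.}
Suppose that a real point $y^0\in V$ is not isolated. Then it lies on an irreducible complex algebraic curve $\Gamma\subset V$. Let $J$ be the set of $j$ for which $a_j$ is not identically zero on $\Gamma$. Since $\sum_ja_j(y^0)e^{s_j(y^0)}=Z(y^0)>0$, we can fix some $l\in J$. The equations of $V$ imply that, on $\Gamma$,
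\begin{equation}\label{eq:oncurve}
c_j(\,\cdot\,;v)\equiv0\quad(j\notin J),\qquad\quad
\frac{c_j(\,\cdot\,;v)}{a_j}\equiv\frac{c_l(\,\cdot\,;v)}{a_l}\quad(j\in J).
\end{equation}

We first show that $s_j-s_l$ is constant on $\Gamma$ for $j\in J$. By~\eqref{eq:c1}, $a_je^{s_j}$ is the integral of $e^zG/(2\pi\mathrm i)$ over a small circle around $s_j$. This circle can be kept fixed while $y$ moves slightly inside $E^\circ$. Therefore
\[
\partial_v(a_je^{s_j})=c_j(y;v)e^{s_j}\qquad(v\in E).
\]
Take $v$ tangent to $\Gamma$. By~\eqref{eq:oncurve}, the functions $a_je^{s_j}$ with $j\in J$ all have the same logarithmic differential along $\Gamma$. So the rational function $\varphi=a_j/a_l$ on $\Gamma$ satisfies
\[
d\varphi/\varphi=d(s_l-s_j).
\]
On the smooth projective model of $\Gamma$, the right side has no residues. Hence $\varphi$ has neither zeros nor poles, and is constant. It follows that $\alpha_j=s_j-s_l$ is constant on $\Gamma$.

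For $y\in\Gamma$ put $\tilde y=y-s_l(y)\one$. The coefficients $c_j$ depend only on differences of coordinates. So~\eqref{eq:expansion} and~\eqref{eq:oncurve} give, for each fixed $v\in L$,
\begin{equation}\label{eq:regular}
\partial_vZ(\tilde y)=\sum_{j\in J}c_j(y;v)e^{\alpha_j}.
\end{equation}
The right side is a regular function of $y\in\Gamma$. We claim that it is bounded.

Choose $\rho>\max_{j\in J}|\alpha_j|$ and consider the $n+1$ circles $|z|=\rho+2k$, where $k=0,\dots,n$. Each coordinate of $\tilde y$ has distance less than $1$ from at most one of them. So one of the circles has distance at least $1$ from all the coordinates. This circle surrounds every $\alpha_j$ with $j\in J$. By~\eqref{eq:oncurve}, all other poles of $e^z\partial_vG(z;\tilde y)$ have residue zero, so it does not matter which of them it surrounds. Thus~\eqref{eq:regular} equals the integral of $e^z\partial_vG(z;\tilde y)/(2\pi\mathrm i)$ over this circle. From~\eqref{eq:dG} we get
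\[
|\partial_vZ(\tilde y)|\le(\rho+2n)\,e^{\rho+2n}\,(d+1)!\,\vol(P)\max_i|v_i|\qquad(y\in\Gamma),
\]
which proves the claim.

A bounded rational function on $\Gamma$ has no poles on the projective model, and so is constant. Hence $dZ(\tilde y)$ does not depend on $y\in\Gamma$. But the Hessian of $Z$ is nonsingular at the real point $\tilde y^0$, so $dZ$ is injective on a complex neighborhood of that point. Therefore $\tilde y=\tilde y^0$ for all $y\in\Gamma$ near $y^0$. Since $y=\tilde y-\tilde y_1\one$, the point $y^0$ is isolated in the complex curve $\Gamma$. This is impossible.

\emph{Step 3: counting.}
Multiplying $c_j(\,\cdot\,;v)$ by $\prod_{k\ne j}(s_j-s_k)^{d+1}$ gives a polynomial of degree at most $(d+1)n$ on $E$. So $V$ is the intersection of $E^\circ$ with the zero set of polynomials of degree at most $2(d+1)n$. By B\'ezout's inequality~\cite{Hei}, the common zero set in $\C^N$ of any family of polynomials of degree at most $\delta\geq1$ has at most $\delta^N$ irreducible components. Thus $V$ has at most $(2(d+1)n)^n$ isolated points. There are at most $n^n$ partitions and finitely many regular subdivisions.
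\end{proof}

Theorem~\ref{thm:finite} has two consequences that are stated directly in terms of the data. The second one replaces the condition $\vol(P)\ne1$ in (A).

\begin{cor}\label{cor:mean}
Let $X$ be algebraic.
\begin{enumerate}
\item[(a)] There is a finite set $\mathcal M\subset P$ such that some difference $y_i^*-y_j^*$ is transcendental whenever $w$ is algebraic and $\sum_iw_ix_i\notin\mathcal M$. Thus the remaining algebraic weights lie in finitely many affine slices of $\W$ of codimension $d$.
\item[(b)] There is a finite set $\mathcal V\subset\R_{>0}$ with the following property. If $T$ is an invertible affine map with algebraic coefficients and $\vol(T(P))\notin\mathcal V$, then the MLE of $(T(X),w)$ has a transcendental height for every algebraic $w$.
\end{enumerate}
\end{cor}

\begin{proof}
Lemma~\ref{lem:critical}, applied to the coordinate functions of $\R^d$, shows that the mean of the MLE is $\sum_iw_ix_i$. For (a), let $\mathcal M$ consist of the means of the exceptional densities.

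The heights for $(T(X),w)$ are $y_i^*-\log|\det T|$. If they are all algebraic, then the MLE of $(X,w)$ is exceptional. For a fixed exceptional density, suppose that two algebraic values $\delta,\delta'$ of $|\det T|$ both give algebraic heights. Then $\log(\delta/\delta')$ is algebraic, so $\delta=\delta'$. Each exceptional density therefore excludes at most one volume, which proves (b).
\end{proof}

\subsection{Unique modes and dimensions one and two}

To rule out exceptions altogether, we look at the largest and the smallest height. Let $h=g_{y^*}$ be the logarithm of the MLE. Put $a=\min_Ph$, $b=\max_Ph$, and
\[
\Lambda(t)=\int_Pe^{th},\qquad Y(t)=e^{-tb}\Lambda(t).
\]
We have $G(tz;ty)=t^{-d-1}G(z;y)$, and the poles of $G$ have order at most $d+1$. So~\eqref{eq:contour} gives, for $t\ne0$,
\begin{equation}\label{eq:R}
\Lambda(t)=t^{-d}\sum_s\Res_{z=s}\ e^{tz}G(z;y^*)=\sum_sR_s(1/t)\,e^{ts}.
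\end{equation}
Here $s$ runs over the distinct heights, and each $R_s$ is a real polynomial of degree at most $d$. Its coefficients are algebraic if $X$ and all height differences are algebraic.

\begin{lemma}\label{lem:extreme}
Suppose that $h$ is not constant.
\begin{enumerate}
\item[(a)] The polynomials $R_a$ and $R_b$ are nonzero, and $R_a(0)=0$, $R_b(0)\ge0$, $R_b'(0)\ge0$.
\item[(b)] If the mode is unique, then $t^dY(t)$ has positive derivative on $(0,\infty)$ and tends to a finite limit $\kappa>0$ as $t\to\infty$. Moreover $R_b(x)=\kappa x^d$.
\end{enumerate}
\end{lemma}

The derivative inequality in (b) is a strict form of the entropy bound of Bobkov and Madiman~\cite[Proposition~I.2]{BM}. We include a proof because we need the strictness.

\begin{proof}
As $t\to+\infty$, the difference $Y(t)-R_b(1/t)$ is exponentially small. Since $h$ is Lipschitz, $Y(t)\ge ct^{-d}$ for some $c>0$ and all large $t$. Hence $R_b\ne0$. The function $Y$ decreases to its limit $R_b(0)\ge0$, so
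\[
R_b'(0)=\lim_{t\to\infty}t\,(Y(t)-R_b(0))\ge0 .
\]
The same argument for $e^{-ta}\Lambda(t)$ as $t\to-\infty$ gives $R_a\ne0$ and $R_a(0)=\vol\{h=a\}$. This volume is zero, because a nonconstant concave function cannot attain its minimum at an interior point.

Now let $\xi_0$ be the unique mode. As $h$ is piecewise affine, $h(\xi)\le b-c'|\xi-\xi_0|$ on $P$ for some $c'>0$. Hence $Y(t)=O(t^{-d})$, and so $R_b(x)=\kappa x^d$ with $\kappa=\lim t^dY(t)>0$. The Lipschitz vector field $(\xi-\xi_0)e^{t(h(\xi)-b)}$ has positive flux through the boundary of $P$. Concavity gives $(\xi-\xi_0)\cdot\nabla h(\xi)\le h(\xi)-b$ almost everywhere. By the divergence theorem, for $t>0$,
\[
0<\int_P\bigl(d+t(\xi-\xi_0)\cdot\nabla h\bigr)e^{t(h-b)}\le d\cdot Y(t)+tY'(t).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:low}
Let $X\subset\R^d$ be algebraic and let $w\in\W$.
\begin{enumerate}
\item[(a)] If the MLE has a unique mode, as it does for all $w$ outside a thin set, then some height is transcendental. If in addition $w$ is algebraic, then some height difference is transcendental.
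\item[(b)] If $d=1$ and $w$ is algebraic, then some height difference is transcendental unless the MLE is uniform.
\item[(c)] If $d\le2$ and $w$ is algebraic, then the heights are all algebraic if and only if $\vol(P)=1$ and $w$ lies in the cone over $\Sigma(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mu=w\cdot y^*$. We have $\Lambda(1)=1$, and Lemma~\ref{lem:critical} with $v=y^*$ gives $\Lambda'(1)=\mu$. By~\eqref{eq:R},
\[
\sum_sR_s(1)e^s=1,\qquad\sum_s\bigl((s-\mu)R_s(1)-R_s'(1)\bigr)e^s=0 .
\]
If all heights are algebraic, then Theorem~\ref{thm:LW} applied to the first equation shows that $0$ is a height and that
\begin{equation}\label{eq:first}
R_0(1)=1,\qquad R_s(1)=0\quad(s\ne0).
\end{equation}
If $w$ and all height differences are algebraic, then every $s-\mu$ is algebraic. Dividing the second equation by $e^\mu$ and applying Theorem~\ref{thm:LW} gives
\begin{equation}\label{eq:second}
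R_s'(1)=(s-\mu)R_s(1)\qquad\text{for all }s.
\end{equation}

(a) The statement about thin sets is Corollary~\ref{cor:distinct}. By Lemma~\ref{lem:extreme}(b), $R_b(x)=\kappa x^d$ with $\kappa>0$. If~\eqref{eq:first} held, then $b=0$ and $\kappa=1$. This would give $1=Y(1)<\lim t^dY(t)=1$. If~\eqref{eq:second} held, then $d=b-\mu$. But the same lemma gives $0<d+Y'(1)/Y(1)=d+\mu-b$.

(b) If $h$ is not constant, then $R_a$ is a nonzero multiple of $x$, by Lemma~\ref{lem:extreme}(a). So~\eqref{eq:second} would give $1=a-\mu$, whereas $\mu\ge a$.

(c) Suppose that the heights are algebraic and that $h$ is not constant. By~\eqref{eq:first} and~\eqref{eq:second}, $R_s$ is divisible by $(1-x)^2$ for each $s\ne0$. The nonzero polynomial $R_a$ has degree at most two and vanishes at $0$, so $a=0$. Then $b\ne0$, and $R_b=\kappa(1-x)^2$ for some $\kappa\neq0$. Hence $R_b(0)=\kappa$ and $R_b'(0)=-2\kappa$ have opposite signs, contrary to Lemma~\ref{lem:extreme}(a).

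So algebraic heights force $h$ to be the constant $-\log\vol(P)$. This constant is algebraic exactly when $\vol(P)=1$. Finally, the MLE is uniform exactly when $w$ lies in the cone over $\Sigma(X)$, by~\cite[Theorem~3.7 and Corollary~3.9]{RSU}.
\end{proof}

\subsection{Rational heights in dimension three}

We now show that both dimension bounds in Theorem~\ref{thm:low} are sharp. The next lemma certifies optimality exactly for symmetric samples. Let $z$ denote the last coordinate of $\R^d$.

\begin{lemma}\label{lem:layers}
Let $X=X_1\cup\dots\cup X_p$ be a union of orbits of a finite group of affine maps preserving $z$. Suppose that $X_j$ lies at level $z_j$, where $z_1<\dots<z_p$, and that
\[
P\cap\{z_j\le z\le z_{j+1}\}=\conv(X_j\cup X_{j+1})\qquad(1\le j<p).
\]
Let $\lambda_j(z)$ be the piecewise linear function with nodes $z_1,\dots,z_p$ that equals $1$ at $z_j$ and $0$ at the other nodes. Let $h$ be a concave linear combination of the $\lambda_j$ with $\int_Pe^h=1$. Distribute the weight $W_j=\int_P\lambda_je^h$ equally over $X_j$. Then the MLE is $e^h$ on $P$.
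\end{lemma}

\begin{proof}
Let $h^*$ be the logarithm of the MLE. The group preserves volume and the weighted sample. By uniqueness, $h^*$ has a constant value $t_j$ on $X_j$. Concavity gives $h^*\ge\psi:=\sum_jt_j\lambda_j$ on $P$. Since $e^\psi\ge e^h(1+\psi-h)$,
\[
1=\int_Pe^{h^*}\ge1+\int_P(\psi-h)e^h=1+\sum_iw_ih^*(x_i)-\sum_iw_ih(x_i).
\]
So the likelihood of $e^h$ is at least that of the MLE.
\end{proof}

\begin{example}
Theorem~\ref{thm:low}(b) does not extend to the plane. Give weight $1/6$ to each of $(\pm1,0)$ and weight $1/3$ to each of $(\pm2,3/2)$. The width of this trapezoid at level $z$ is proportional to $z+3/2$. From
\[
(z-1)(z+\tfrac32)e^z=\frac{d}{dz}\bigl(z(z-\tfrac32)e^z\bigr)
\]
we see that $z$ has mean $1$ under the density proportional to $e^z$ on $P$. Hence $W_2=2/3$, and this density is the MLE by Lemma~\ref{lem:layers}. Its two heights differ by $3/2$.
\end{example}

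In dimension three we use the polynomial $q(u)=u^2+4u+2$, for which $q(u)e^u=(u^2e^u)''$. For every real $c$,
\begin{equation}\label{eq:q}
\int_0^cq(u)e^{u-c}\,du=c^2+2c,\qquad\int_0^c(c-u)q(u)e^{u-c}\,du=c^2 .
\end{equation}
No exponential appears on the right. We will build polytopes whose cross-sections have area proportional to $q$.

For $\alpha\ge\beta\ge0$, let $O(\alpha,\beta)=\{(\pm\alpha,\pm\beta),(\pm\beta,\pm\alpha)\}$. This is an orbit of the symmetry group of the square. Its convex hull is
\[
K(\alpha,\beta)=\{\xi\in\R^2:|\xi_1|,|\xi_2|\le\alpha,\ |\xi_1|+|\xi_2|\le\alpha+\beta\},
\]
and has area $4\alpha^2-2(\alpha-\beta)^2$. Since $K(\alpha,\beta)=\beta K(1,1)+(\alpha-\beta)K(1,0)$, Minkowski combinations of these polygons correspond to linear combinations of their parameters. Note that $K(2+u,u)$ has area $4q(u)$.

\begin{example}\label{ex:twelve}
The sample of Example~\ref{ex:intro} is obtained from
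\[
\bigl(O(2,0)\times\{-1\}\bigr)\cup\bigl(O(3,1)\times\{0\}\bigr)
\]
by dividing the first coordinate by $12$. Its cross-section at $z=u-1$ has area $q(u)/3$ for $0\le u\le1$. Thus $\vol(P)=13/9$. With $c=1$, \eqref{eq:q} gives $\int_Pe^z=1$ and $W_1=\int_P(-z)e^z=1/3$. The four lower points share the weight $1/3$, and the eight upper points share the weight $2/3$. So every point has weight $1/12$. By Lemma~\ref{lem:layers} the MLE is $e^z$ on $P$, and the heights are $-1$ and $0$.
\end{example}

\begin{example}\label{ex:sixteen}
For an example of volume one, start from the sixteen points
\[
\bigl(O(2,0)\times\{-5\}\bigr)\cup\bigl(O(7,5)\times\{0\}\bigr)\cup\bigl(O(9,9)\times\{8\}\bigr).
\]
The convex hulls of consecutive layers have the cross-sections
\[
K(7+z,\,5+z)\quad(-5\le z\le0),\qquad K(7+z/4,\,5+z/2)\quad(0\le z\le8).
\]
Both $\alpha$ and $\alpha+\beta$ are concave functions of $z$ on $[-5,8]$. So the union of the two pieces is convex, and it equals $P$. The areas of the cross-sections are, respectively,
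\[
4q(z+5)\qquad\text{and}\qquad188+16z+\frac{z^2}8=162\,q\Bigl(\frac{z-8}{36}\Bigr).
\]
Hence $\vol(P)=1220/3+6112/3=2444$.

Let $h=\min(z,z/36)$. Use~\eqref{eq:q} with $c=5$ on the lower piece and with $c=-2/9$ on the upper piece. This gives
\begin{gather*}
\int_Pe^h=4\cdot35+36\cdot162\cdot\frac{32}{81}=2444,\\
\int_P\lambda_1e^h=\frac45\cdot25=20,\qquad\int_P\lambda_3e^h=\frac92\cdot36\cdot162\cdot\frac4{81}=1296 .
\end{gather*}
Consequently $\int_P\lambda_2e^h=1128$.

Now divide the first coordinate by $2444$. The new polytope has volume one, and $e^h$ is a density on it. By Lemma~\ref{lem:layers}, it is the MLE when each point of the lower, middle and upper layer has weight $5/2444$, $141/2444$ and $324/2444$, respectively. The heights are $-5$, $0$ and $2/9$.
\end{example}

\begin{theorem}\label{thm:high}
For every $d\ge3$ there are $X\subset\Q^d$ and rational weights whose MLE is not uniform and has only rational heights. One can arrange that $\vol(P)\ne1$ and all weights are equal. One can also arrange that $\vol(P)=1$.
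\end{theorem}

\begin{proof}
Replace $X$ by $\{0,1\}^{d-3}\times X$ in Examples~\ref{ex:twelve} and~\ref{ex:sixteen}, and divide the weights by $2^{d-3}$. The integrals are unchanged. Lemma~\ref{lem:layers} applies once the reflections of the cube are added to the group.
\end{proof}

\section{Counting transcendental heights}

So far we have produced one transcendental height. In this section $X\subset\Q^d$, and we produce many.

\begin{theorem}\label{thm:half}
For each $X\subset\Q^d$ there is a thin set $\mathcal E\subset\W$ such that the following holds for every algebraic $w\in\W\setminus\mathcal E$. Let $\Delta$ be the optimal subdivision and let $r=\dim L_\Delta$.
\begin{enumerate}
\item[(a)] The linear forms $y_i$ on $L_\Delta$ for which $y_i^*$ is algebraic span a space of dimension at most $r/2$. Hence at least $r/2$ vertices of $\Delta$ have transcendental height. If $\Delta$ is a triangulation, as it always is for $d=1$, then at least half of its vertices do.
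\item[(b)] Every height is nonzero, and every $e^{y_i^*}$ is algebraic over $\Q(y_1^*,\dots,y_n^*)$.
\end{enumerate}
\end{theorem}

The proof differentiates the critical equations with respect to derivations of fields, a technique familiar from the work of Ax~\cite{Ax}. We first set up these equations over a field of rational functions.

\subsection{The critical equations over a function field}

Fix a regular subdivision $\Delta$. Let $M$ be an $n\times r$ matrix whose columns are a basis of the lattice $L\cap\Z^n$, and let $m_i\in\Z^r$ be its $i$th row, written as a column. Write $\one=M\epsilon$ with $\epsilon\in\Z^r$. In the field
\[
\K=\Q(\theta_1,\dots,\theta_r,\zeta_1,\dots,\zeta_r)
\]
put $y=M\theta$ and $u_i=\zeta^{m_i}$. We regard $Z$ and the $D_i$ from~\eqref{eq:Di} as functions of $\theta$, and define
\[
F=\sum_iu_i\,(D_im_i+\nabla_\theta D_i)\in\K^r .
\]
Then $F(\theta,e^\theta)=\nabla_\theta Z$. So, when the heights are distinct, the critical equations~\eqref{eq:critical} read
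\begin{equation}\label{eq:F}
F(\theta^*,\zeta^*)=M^Tw,\qquad\text{where }y^*=M\theta^*\text{ and }\zeta^*=e^{\theta^*}.
\end{equation}
Consider the $r\times r$ matrices
\[
B=\Bigl(\zeta_k\frac{\partial F_j}{\partial\zeta_k}\Bigr)_{j,k},\qquad C=\Bigl(\frac{\partial F_j}{\partial\theta_k}\Bigr)_{j,k}.
\]
For a maximal triangulation, $B$ is the score equation matrix of~\cite{GHK} up to a change of basis and a scaling of columns. The next lemma thus extends~\cite[Theorem~3.1]{GHK} to all regular subdivisions of a rational configuration.

\begin{lemma}\label{lem:B}
The matrix $B$ is invertible over $\K$.
\end{lemma}

\begin{proof}
Let $x_i$ be a vertex of $\Delta$. Add a suitable affine function to a tent function that induces $\Delta$, so that the sum is maximal only at $x_i$. At the resulting point of $L$, every term of $D_i$ is positive. Hence $D_i\ne0$ in $\K$.

We have $B=\sum_iu_i(D_im_i+\nabla_\theta D_i)m_i^T$, summed over the vertices, and $D_i$ is homogeneous of degree $-d$. By the Cauchy--Binet formula,
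\[
\lim_{t\to\infty}\det\bigl(t^dB(t\theta,\zeta)\bigr)=\det\Bigl(\sum_iu_iD_im_im_i^T\Bigr)=\sum_S\det(M_S)^2\prod_{i\in S}D_i\,\zeta^{m_i}.
\]
Here $S$ runs over the $r$-element sets of vertices, and $M_S$ consists of the corresponding rows of $M$.

The vectors $m_i$ at the vertices are distinct and span $\Q^r$. Choose $\eta\in\R^r$ such that the numbers $m_i\cdot\eta$ are distinct. A matroid whose elements have distinct weights has a unique basis of maximal weight. So exactly one $S$ with $\det M_S\ne0$ maximizes $\sum_{i\in S}m_i\cdot\eta$. Its monomial in $\zeta$ occurs only once in the last sum, and its coefficient is nonzero.
\end{proof}

Put $N=-B^{-1}C$. Call $I\subset\{1,\dots,n\}$ \emph{large} if $k=|I|>r/2$ and the submatrix $M_I$ has rank $k$. For such $I$, let $U_I$ be a rational $r\times(r-k)$ matrix whose columns span $\ker M_I$.

\begin{lemma}\label{lem:span}
If $I$ is large, then $M_I\theta$ is not in the column span of $M_INU_I$ over $\K$.
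\end{lemma}

\begin{proof}
Otherwise there is $\chi\in\K^r$ with $M_I\chi=0$ and $M_IN\chi=M_I\theta$. Define a derivation $\delta$ of $\K$ by $\delta\theta_j=\chi_j$ and $\delta\zeta_j=\zeta_j(N\chi)_j$. Then
\[
\delta F=C\chi+BN\chi=0,\qquad\delta y_i=0,\qquad\delta u_i=y_iu_i\qquad(i\in I).
\]
By Lemma~\ref{lem:B}, the $2r$ elements $\theta_j,F_j$ have nonsingular Jacobian, so they are algebraically independent. The subfield $\K_0=\ker\delta$ contains $F_1,\dots,F_r$ and the $k$ independent linear forms $y_i$, $i\in I$. Its transcendence degree is therefore at least $r+k$.

The monomials $\prod_{i\in I}u_i^{e_i}$ are eigenvectors of the $\K_0$-linear map $\delta$. Their eigenvalues $\sum_{i\in I}e_iy_i\in\K_0$ are pairwise distinct, so the monomials are linearly independent over $\K_0$. That is, the $u_i$ with $i\in I$ are algebraically independent over $\K_0$. Thus $\K$ has transcendence degree at least $r+2k>2r$, a contradiction.
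\end{proof}

We must also check that these generic statements survive the normalization $Z=1$. Call a nonzero $\Phi\in\Q[\theta,\zeta^{\pm1}]$ \emph{admissible} if there are $p\in\Z$ and $\Psi\in\Q[\theta,\zeta^{\pm1}]$ with
\begin{equation}\label{eq:admissible}
\Phi(\theta+c\epsilon,\lambda^\epsilon\zeta)=\lambda^p\bigl(\Phi(\theta,\zeta)+c\Psi(\theta,\zeta)\bigr)\qquad(c\in\R,\ \lambda>0).
\end{equation}
Here $\lambda^\epsilon\zeta$ has coordinates $\lambda^{\epsilon_j}\zeta_j$.

\begin{lemma}\label{lem:H}
If $\Phi$ is admissible, then $\Phi(\theta,e^\theta)$ is not identically zero on $H$.
\end{lemma}

\begin{proof}
Suppose it is. Taking $c=-\log Z(\theta)$ and $\lambda=e^c$ in~\eqref{eq:admissible} gives
\[
\Phi(\theta,e^\theta)=\Psi(\theta,e^\theta)\log Z(\theta)\qquad(\theta\in\R^r).
\]
The functions $\theta_j$ and $e^{\theta_j}$ are algebraically independent, so the left side is not identically zero. Choose a real line, not parallel to $\epsilon$, on which $\Psi(\theta,e^\theta)$ is not identically zero. Let $f(t)$ be the restriction of $Z$ to this line.

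Then $\log f$ extends from $\R$ to a meromorphic function on $\C$. So $f'/f$ has no residues, and the entire function $f$ has no zeros. As $f$ has exponential type, $\log f$ is affine. However, on the real line $(\log f)''$ is the variance of a nonconstant function on $P$ under a positive density, and so is positive. This is a contradiction.
\end{proof}

\subsection{Specializing to algebraic weights}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
We first construct $\mathcal E$. Fix $\Delta$. The substitution in~\eqref{eq:admissible} fixes each $D_i$ and multiplies each $u_i$ by $\lambda$. So it multiplies $B$ and $C$ by $\lambda$, fixes $N$, and adds $c$ to each $y_i$.

Let $\Phi_0$ be $\det B$ times a large power of $\prod_{i<j}(y_i-y_j)$. We choose the power so that $\Phi_0$ lies in $\Q[\theta,\zeta^{\pm1}]$ and is divisible by this product. Then $\Phi_0$ is admissible, with $\Psi=0$. Wherever $\Phi_0\ne0$, the $y_i$ are distinct and $B$ is invertible. Each $y_i$ is also admissible.

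For each large $I$, let $\rho_I$ be the rank of $M_INU_I$ over $\K$. By Lemma~\ref{lem:span}, the augmented matrix
\begin{equation}\label{eq:augmented}
\bigl(\,M_INU_I\ \big|\ M_I\theta\,\bigr)
\end{equation}
has a nonzero minor of size $\rho_I+1$. This minor is linear in the last column. Multiplying it by a power of $\Phi_0$ therefore gives an admissible element $\Phi_I$.

Let $\mathcal E$ be the set of $w$ for which one of $\Phi_0$, $y_i$, $\Phi_I$ vanishes at $(\theta,e^\theta)$, where $M\theta=y_\Delta(w)$, for some regular subdivision $\Delta$. By Lemmas~\ref{lem:thin} and~\ref{lem:H}, $\mathcal E$ is thin.

Now let $w\notin\mathcal E$ be algebraic, with optimal subdivision $\Delta$. Then $y^*=y_\Delta(w)$. From here on, all matrices are evaluated at $(\theta^*,\zeta^*)$. Every derivation $\delta:\C\to\C$ vanishes on algebraic numbers. Applying it to~\eqref{eq:F} and solving gives
\begin{equation}\label{eq:derived}
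\bigl(\delta\zeta_j^*/\zeta_j^*\bigr)_j=N\,\delta\theta^* .
\end{equation}

(a) If the first assertion fails, there is a large $I$ such that $y_i^*$ is algebraic for all $i\in I$. Let $\beta_1,\dots,\beta_p$ be a $\Z$-basis of the additive group generated by these heights. By Theorem~\ref{thm:LW}, the numbers $e^{\beta_j}$ are algebraically independent. So there is a derivation $\delta$ of $\C$ with $\delta e^{\beta_j}=\beta_je^{\beta_j}$ for all $j$. For $i\in I$ it satisfies
\[
\delta y_i^*=0,\qquad\delta e^{y_i^*}=y_i^*e^{y_i^*}.
\]
By~\eqref{eq:derived}, these equations say that $M_I\delta\theta^*=0$ and $M_IN\delta\theta^*=M_I\theta^*$. Thus, at $(\theta^*,\zeta^*)$, the last column of~\eqref{eq:augmented} lies in the span of the others. Their rank is at most $\rho_I$, because specialization cannot increase rank. Hence $\Phi_I(\theta^*,\zeta^*)=0$, contrary to $w\notin\mathcal E$.

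The forms $y_i$ at the vertices of $\Delta$ span $L^*$, which has dimension $r$. So at least $r/2$ vertices have transcendental height. For a triangulation, $r$ is the number of vertices.

(b) The heights are nonzero by the choice of $\mathcal E$. If some $\zeta_j^*$ were transcendental over $\Q(\theta^*)=\Q(y^*)$, there would be a derivation of $\C$ that kills $\theta^*$ but not $\zeta_j^*$. This contradicts~\eqref{eq:derived}. Finally, each $e^{y_i^*}$ is a Laurent monomial in the $\zeta_j^*$.
\end{proof}

Schanuel's conjecture, which is open, asserts that $\Q(z_1,\dots,z_p,e^{z_1},\dots,e^{z_p})$ has transcendence degree at least $p$ whenever $z_1,\dots,z_p\in\C$ are linearly independent over $\Q$. It is used only in the following corollary.

\begin{cor}
Assume Schanuel's conjecture. For $X$ and $w$ as in Theorem~\ref{thm:half}, any $\Q$-linearly independent heights are algebraically independent. In particular, every height is transcendental.
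\end{cor}

\begin{proof}
Extend the given heights to a basis $z_1,\dots,z_p$ of the $\Q$-span of all heights, chosen among the heights. By Theorem~\ref{thm:half}(b), each $e^{z_j}$ is algebraic over $\Q(z_1,\dots,z_p)$. The conjecture then forces this field to have transcendence degree $p$. The last statement follows because no height is zero.
\end{proof}

\begin{remark}
We do not know how to improve the proportion $1/2$ unconditionally, even for $X=(0,1)$. In that case the difference $t=y_1^*-y_2^*$ satisfies $e^{y_1^*}=1+w_1t$ and $e^{y_2^*}=1-w_2t$; see~\cite[Section~3.2]{GHK}. If $y_1^*$ were a nonzero algebraic number $\alpha$, then $e^\alpha$ and $\exp((e^\alpha-1)/w_1)$ would be algebraically dependent. Excluding this is a problem of the same kind as the algebraic independence of $e$ and $e^e$, which is open.
\end{remark}

\end{document}
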